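\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mb{A}}
\newcommand{\B}{\mb{B}}
\newcommand{\G}{\mb{G}}
\newcommand{\I}{\mb{I}}
\newcommand{\Q}{\mb{Q}}
\newcommand{\R}{\mb{R}}
\newcommand{\W}{\mb{W}}
\newcommand{\X}{\mb{X}}
\newcommand{\Y}{\mb{Y}}
\newcommand{\Sg}{\mb{\Sigma}}
\newcommand{\Pj}{\mb{\Pi}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title{Optimal Rank and Cost of Randomized Algorithms for Fixed-Precision Low-Rank Approximation}
\author{Claude}
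\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fixed-precision problem asks for a matrix of smallest rank $k$ within a prescribed Frobenius distance of a given $m\times n$ matrix. Randomized algorithms such as \texttt{farPCA} meet the tolerance, but they return a rank larger than $k$. We determine how much larger it must be, and how many products are needed, for arbitrary adaptive algorithms that multiply by the matrix or its transpose. With $q+1$ block products of width $l$, where $l$ is large compared with the output rank and small compared with $n$, the optimal excess rank is asymptotic to $c_qk\sinh^2(q^{-1}\arccosh\sqrt{n/l})$, with $c_q=(q-1)^{1-1/q}/q$. Block Krylov iteration attains this value, and we also find the exact value for power iteration. When single matrix-vector products are counted, $(1+o(1))k\log(n/k)/\log\log(n/k)$ of them are necessary and sufficient to meet the tolerance. If the squared error may exceed the best rank-$k$ error by a factor $1+\eta$, the same formula holds with $\min\{1/\eta,n/k\}$ in place of $n/k$. Thus the polynomial dependence on $1/\eta$ that is unavoidable at rank exactly $k$ disappears when the rank is allowed to grow. No assumption is made on the singular values or singular vectors.
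\end{abstract}

\section{Introduction}\label{sec1}

In many uses of low-rank approximation the accuracy is prescribed and the rank is unknown. Given $\A\in\mathbb{R}^{m\times n}$ and a tolerance $\varepsilon$, one then seeks a matrix $\B$ of smallest rank with $\|\A-\B\|_\F\le\varepsilon$. This is the fixed-precision problem. The singular value decomposition (SVD) solves it exactly but is expensive. The randomized range finder \texttt{randQB} \cite{HMT} has therefore been developed into adaptive algorithms, including its blocked version \cite{MV}, \texttt{randQB\_EI} \cite{YGL}, \texttt{randUBV} \cite{Hallman} and \texttt{farPCA} \cite{FY}. Jiang, Fu and Xu \cite{JFX} accelerate \texttt{farPCA} further with sparse test matrices.

These algorithms monitor their error and stop when the tolerance is met. They differ in the rank they return and the work they spend. In the image experiment of \cite[Table 2]{JFX}, for example, the optimal rank is $426$, while \texttt{farPCA} returns $467$ with one power iteration and $427$ with five. The error analysis in \cite{JFX}, like that in \cite{HMT}, treats a different question: it bounds the error at a fixed rank by a multiple of the best rank-$k$ error. A multiple larger than one, however slightly, does not show that the tolerance has been reached. This paper asks how close to the optimal rank an algorithm can come with a given number of products, and how many products it needs to meet the tolerance at all.

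Two known results give partial answers. Musco and Musco \cite{MM} show that $O(\delta^{-1/2}\log n)$ block Krylov steps approximate the leading $r$ squared singular values within $\delta\sigma_{r+1}^2$. Summing this estimate shows that rank $r\ge k/(1-\delta)$ meets the tolerance, where $k$ is the optimal rank. For two block products, the sharp bound of Epperly and Webber \cite{EW} implies that a width of about $\sqrt{kn}$ meets it in mean square. Further gap-free bounds are given in \cite{TW}. On the side of lower bounds, the problem with output rank exactly $k$ is well understood. Relative error $1+\eta$ in the Frobenius norm costs $\min\{n,k\eta^{-1/3}\}$ matrix-vector products up to logarithmic factors \cite{BCW,Zhang}; see also \cite{BN}. Lower bounds are also known for leading eigenvectors \cite{SER} and for the number of adaptive rounds in matrix recovery \cite{KW}. To our knowledge, the complexity of the fixed-precision problem has not been determined.

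We prove matching upper and lower bounds. The lower bounds hold for all randomized adaptive algorithms, and hence for every choice of test matrices, shifts and post-processing.

First, suppose that $t=q+1$ block products of width $l$ are allowed. In the regime specified in Theorem \ref{thm:rank}, the smallest rank $r$ that can be guaranteed satisfies, up to rounding,
\begin{equation}\label{eq:main1}
r-k\sim c_q\,k\,\sinh^2\!\Big(\frac1q\arccosh\sqrt{\frac nl}\Big),\qquad c_q=\frac{(q-1)^{1-1/q}}{q},\quad c_1=1 .
\end{equation}
Block Krylov iteration followed by truncation attains \eqref{eq:main1}. For power iteration the worst case is $c_qk((n/l)^{1/q}-1)$.

Second, suppose that both the width and the output rank are at most $l$. Then the smallest $l$ for which the tolerance can be guaranteed is $\Theta(k^{1-1/t}n^{1/t})$, uniformly in $k$, $n$ and $t\ge2$ (Theorem \ref{thm:width}).

Third, we count single matrix-vector products. Allow output rank $r\ge3k$ and a factor $1+\eta$ in the squared error, where $\eta=0$ is permitted, and put $M=\min\{1/\eta,n/k\}$. For large $M$ the optimal number of products has order
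\begin{equation}\label{eq:main2}
\frac{k\log M}{\log\min\{r/k,\ \log M\}},
\end{equation}
and the leading constant is one when $r/k\to\infty$ (Theorem \ref{thm:cost}). It is attained by a small change to \texttt{randQB\_EI}: each stage keeps its last few power iterates instead of only the last one.

The upper bounds rest on one observation. Convergence is governed by the Ritz values that the computation produces from the trailing part of the matrix. If these values are small, the leading singular values converge quickly. If they are large, each additional unit of rank removes a large amount of error. No gap in the spectrum is needed in either case.

Section \ref{sec2} defines the model and collects standard facts. Sections \ref{sec3} and \ref{sec4} prove the upper and lower bounds, and section \ref{sec5} combines them. Section \ref{sec6} lists what remains open.

\subsection{Notation}
Matrices are real, arithmetic is exact, and $m\ge n$. The singular values of $\A$ are $\sigma_1\ge\dots\ge\sigma_n$, a best rank-$r$ approximation is $[\A]_r$, and
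\[
e_k(\A)=\|\A-[\A]_k\|_\F^2=\sum_{j>k}\sigma_j^2 .
\]
The spectral and Euclidean norms are written $\|\cdot\|$, and $\Pj_{\cK}$ is the orthogonal projector onto a subspace $\cK$. The Chebyshev polynomial of the first kind is $T_q$, so $T_q(\cosh b)=\cosh qb$. Logarithms are natural, and $a\sim b$ means $a/b\to1$.

\section{Technical preliminaries}\label{sec2}

\subsection{The model and two basic schemes}

\begin{definition}[Optimal rank]
A matrix $\B$ is feasible for $(\A,\varepsilon)$ if $\|\A-\B\|_\F\le\varepsilon$. The optimal rank is $k(\A,\varepsilon)=\min\{k:e_k(\A)\le\varepsilon^2\}$.
\end{definition}

\begin{definition}[Passes]
A pass of width $l$ returns $\A\X$ or $\A^\top\X$ for a chosen matrix $\X$ with $l$ columns. A pass of width one is a matrix-vector product. An algorithm is given $m,n,\varepsilon$ and $\|\A\|_\F$, and otherwise accesses $\A$ only through passes. It may use randomness and unlimited computation, and it may choose each pass in the light of earlier answers. Its output may be any matrix.
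\end{definition}

We always assume $1\le k\le n$. Our algorithms do not take $k$ as an input, while our lower bounds hold even if $k$ is known.

Algorithm \ref{alg1} contains two standard schemes. For $t=2P+2$, the power scheme is \texttt{randQB} with power parameter $P$, which is the scheme analyzed in \cite[Section 4]{JFX}. The Krylov scheme is block Krylov iteration \cite{MM}, which \texttt{randUBV} implements by bidiagonalization. Step 4 needs no further access to $\A$, because the required product with $\Q$ is a linear combination of the columns of $\Y_t,\Y_{t-2},\dots$. Step 5 is the post-processing used in \cite{Hallman,JFX}. It relies on the identity $\|\A-[\B]_r\|_\F^2=\|\A\|_\F^2-\|[\B]_r\|_\F^2$.

\begin{algorithm}[htbp]
\caption{Krylov scheme and power scheme with truncation}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $\A$, tolerance $\varepsilon$, width $l$, number of passes $t=q+1\ge2$.
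\STATE Draw an $n\times l$ standard Gaussian matrix $\Y_0=\G$.
\STATE For $a=1,\dots,t$, compute $\Y_a=\A\Y_{a-1}$ if $a$ is odd and $\Y_a=\A^\top\Y_{a-1}$ if $a$ is even.
\STATE Let $\Q$ be an orthonormal basis for the range of $[\Y_q,\Y_{q-2},\dots]$ (Krylov scheme) or of $\Y_q$ (power scheme).
\STATE Set $\B=\Q\Q^\top\A$ if $q$ is odd and $\B=\A\Q\Q^\top$ if $q$ is even.
\STATE Return $[\B]_r$ for the least $r$ with $\|\A\|_\F^2-\|[\B]_r\|_\F^2\le\varepsilon^2$, if there is one.
\end{algorithmic}
\end{algorithm}

We associate the polynomial $f=T_q$ with the Krylov scheme and $f(x)=x^q$ with the power scheme. In both cases, put $F(\lambda)=f(\sqrt\lambda)^2$ for $\lambda\ge1$. Then $F$ is increasing, $F(1)=1$, and $\lambda/F(\lambda)$ is non-increasing. For $X\ge1$ define
\begin{equation}\label{eq:rho}
\rho(X)=F^{-1}(X)-1=
\begin{cases}
\sinh^2\big(q^{-1}\arccosh\sqrt X\big)&\text{(Krylov scheme)},\\
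X^{1/q}-1&\text{(power scheme)},
\end{cases}
\end{equation}
and
\begin{equation}\label{eq:Phi}
\Phi(X)=\sup_{\lambda\ge1}\min\Big\{\lambda-1,\ \frac{\lambda X}{X+F(\lambda)}\Big\}.
\end{equation}

\subsection{Auxiliary results}

\begin{lemma}[Gaussian matrices {\cite{DS}, \cite[Propositions 10.2 and 10.3]{HMT}}]\label{lem:gauss}
Let $\G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$, let $u>0$, and let $h$ be $1$-Lipschitz in the Frobenius norm. Each of the inequalities
\[
\|\G\|\le\sqrt a+\sqrt b+u,\qquad \sigma_{\min}(\G)\ge\sqrt a-\sqrt b-u,\qquad h(\G)\le\mathbb{E}h(\G)+u
\]
fails with probability at most $e^{-u^2/2}$. If $a\ge b+2$, then $\mathbb{E}\|\G^\dagger\|_\F^2=b/(a-b-1)$.
\end{lemma}

Let $\Sg$ be diagonal and nonnegative. The \emph{Rayleigh quotient} of $v$ means $\|\Sg v\|^2/\|v\|^2$. The \emph{Ritz values} and \emph{Ritz vectors} of a subspace are the eigenvalues and eigenvectors of the compression of $\Sg^2$ to it. Ritz values are listed in non-increasing order and padded with zeros.

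\begin{lemma}\label{lem:moment}
If $\Sg v\ne0$, the Rayleigh quotient of $\Sg^av$ is non-decreasing in the integer $a\ge0$. If it is at most $\tau$ for some $a$, then $\|\Sg^av\|^2\le\tau^a\|v\|^2$.
\end{lemma}
\begin{proof}
The numbers $m_a=\|\Sg^av\|^2$ satisfy $m_a^2\le m_{a-1}m_{a+1}$ by the Cauchy--Schwarz inequality. Hence the ratios $m_{a+1}/m_a$ are non-decreasing. Multiplying the first $a$ ratios gives the second claim.
\end{proof}

\begin{lemma}\label{lem:Phi}
For both schemes, $\Phi(X)\le\rho(1+q^2X)$.
\end{lemma}
\begin{proof}
We have $1-1/F(\lambda)\le q^2(1-1/\lambda)$. For the Krylov scheme this is $\tanh qb\le q\tanh b$ with $\lambda=\cosh^2b$. For the power scheme it follows from Bernoulli's inequality. At $\lambda_0=F^{-1}(1+q^2X)$ it gives $\lambda_0X/F(\lambda_0)\le\lambda_0-1$. So the first term in \eqref{eq:Phi} is at most $\lambda_0-1$ for $\lambda\le\lambda_0$, and the second is at most $\lambda_0-1$ for $\lambda\ge\lambda_0$.
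\end{proof}

\section{Algorithms and upper bounds}\label{sec3}

\subsection{Theoretical analysis for a given number of passes}

The first part of the next theorem says when the truncated output is at least as accurate as the best rank-$k$ approximation. The second part is free of the dimension. It shows that the ratio $r/k$ acts like a gap in the squared singular values.

\begin{theorem}\label{thm:upper}
Let $k\le r\le l$, and let $\B$ be the matrix in step 4 of Algorithm \ref{alg1}.
\begin{enumerate}
\item[(a)] Let $u>0$ satisfy $\sqrt{l-r+1}>\sqrt k+u$, and put
\[
X_+=\Big(\frac{\sqrt n+\sqrt l+u}{\sqrt{l-r+1}-\sqrt k-u}\Big)^2 .
\]
For either scheme, if $r-k\ge k\Phi(X_+)$, then $\|\A-[\B]_r\|_\F^2\le e_k(\A)$ with probability at least $1-2e^{-u^2/2}$.
\item[(b)] For the Krylov scheme with $q$ odd and $l=3r$,
\[
\mathbb{E}\max\big\{\|\A-[\B]_r\|_\F^2-e_k(\A),\,0\big\}\le\frac{3q^2}{2\,T_q(\sqrt{r/k})^2}\;e_k(\A).
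\]
\end{enumerate}
\end{theorem}

\begin{proof}
By rotational invariance we may take $\A=\Sg=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$. Let $\cK$ be the range of $\Q$, with Ritz values $\theta_i$. Then
\begin{equation}\label{eq:excess}
\|\A-[\B]_r\|_\F^2-e_k(\A)=\sum_{i\le k}(\sigma_i^2-\theta_i)-\sum_{k<i\le r}\theta_i .
\end{equation}
Split $\Sg$ into $\Sg_1,\Sg_2$ and $\G$ into $\G_1,\G_2$ after row $k$. Let $\cK_2$ be the projection of $\cK$ onto the last $n-k$ coordinates. It is the space that the scheme would build from $\Sg_2$ and $\G_2$, so it is independent of $\G_1$. Let $\tau$ be its $r$th Ritz value. We assume $\tau>0$. If $\tau=0$, the argument below holds with any $\tau'>0$ in place of $\tau$ up to an additive error $r\tau'$, and we let $\tau'\to0$.

\emph{Step 1: $\theta_r\ge\tau$.} Choose an $r$-dimensional subspace of $\cK_2$ on which the Rayleigh quotient is at least $\tau$, and lift it linearly to $\cK$. Since $\sigma_k^2\ge\tau$, the added leading coordinates keep the Rayleigh quotient at least $\tau$. The minimax principle gives the claim.

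\emph{Step 2: the trailing part is not amplified.} We claim that there is a subspace $\mathcal N\subset\mathbb{R}^l$ of dimension $l-r+1$, depending only on $\G_2$, such that
\begin{equation}\label{eq:tail}
\|f(\Sg_2/\sqrt\tau)\G_2y\|\le\|\G_2y\|\qquad(y\in\mathcal N).
\end{equation}
For the power scheme, require $\Sg_2^q\G_2y$ to be orthogonal to the first $r-1$ Ritz vectors of $\cK_2$. This vector is then zero or has Rayleigh quotient at most $\tau$, and Lemma \ref{lem:moment} gives \eqref{eq:tail}.

For the Krylov scheme, put $\hat\A=\Pj_{\cK_2}\Sg_2$ if $q$ is odd and $\hat\A=\Sg_2\Pj_{\cK_2}$ if $q$ is even. Let $\hat\A=\hat{\mb U}\hat{\mb S}\hat{\mb V}^\top$ be a full SVD. Its squared singular values are the Ritz values of $\cK_2$. Applying $\hat\A,\hat\A^\top,\hat\A,\dots$ in turn to $\G_2$ produces $\Sg_2\G_2,\dots,\Sg_2^q\G_2$, because the projector only acts on vectors of $\cK_2$. All powers in $T_q$ have the parity of $q$, so
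\[
\|T_q(\Sg_2/\sqrt\tau)\G_2y\|=\|T_q(\hat{\mb S}/\sqrt\tau)\hat{\mb V}^\top\G_2y\| .
\]
Require the first $r-1$ entries of $\hat{\mb V}^\top\G_2y$ to vanish. Then \eqref{eq:tail} follows from $|T_q|\le1$ on $[0,1]$. For odd $q$ we also have $|T_q(x)|\le qx$ on $[0,1]$, which gives
\begin{equation}\label{eq:tail2}
\|T_q(\Sg_2/\sqrt\tau)\G_2y\|\le q\,\|\Sg_2\G_2y\|/\sqrt\tau\qquad(y\in\mathcal N).
\end{equation}

\emph{Step 3: trial vectors.} Let $\mb N$ be an orthonormal basis of $\mathcal N$. Given $\G_2$, the matrix $\mb\Gamma=\G_1\mb N$ is standard Gaussian of size $k\times(l-r+1)$. Let $y_1,\dots,y_k$ be the columns of $\mb N\mb\Gamma^\dagger$. Suppose $\sigma_j^2\ge\tau$ for some $j\le k$, and for $i\le j$ put
\[
z_i=f(\Sg/\sqrt\tau)\G y_i/f(\sigma_i/\sqrt\tau)\in\cK .
\]
The leading part of $z_i$ is the $i$th coordinate vector. Call its trailing part $h_i$. The $i$th diagonal entry of the projector onto $\mathrm{span}\{z_1,\dots,z_j\}$ is at least $1/(1+\|h_i\|^2)$. Ky Fan's maximum principle therefore gives
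\begin{equation}\label{eq:kyfan}
\sum_{i\le j}(\sigma_i^2-\theta_i)\le\sum_{i\le j}\sigma_i^2\frac{\|h_i\|^2}{1+\|h_i\|^2}.
\end{equation}

\emph{Step 4: proof of (a).} By Lemma \ref{lem:gauss}, with the stated probability $\|\G_2y_i\|^2\le\|\G\|^2\|\mb\Gamma^\dagger\|^2\le X_+$ for all $i$. Write $\Phi=\Phi(X_+)$ and $\lambda_i=\sigma_i^2/\tau$. Let $j$ be the number of indices $i\le k$ with $\lambda_i>1+\Phi$. For $i\le j$, \eqref{eq:tail} gives $\|h_i\|^2\le X_+/F(\lambda_i)$. The $i$th term on the right of \eqref{eq:kyfan} is thus at most $\tau\lambda_iX_+/(X_++F(\lambda_i))$. This is at most $\tau\Phi$ by \eqref{eq:Phi}, since $\lambda_i-1>\Phi$. For $j<i\le k$, Step 1 gives $\sigma_i^2-\theta_i\le\tau\Phi$. Hence \eqref{eq:excess} is at most $k\Phi\tau-(r-k)\tau\le0$.

\emph{Step 5: proof of (b).} Now let $j$ count the indices $i\le k$ with $\lambda_i>r/k$. By Step 1, the indices $j<i\le k$ contribute at most $(r-k)\tau$ to the first sum in \eqref{eq:excess}, and the second sum is at least as large. By \eqref{eq:tail2}, \eqref{eq:kyfan} and the monotonicity of $\lambda/F(\lambda)$, the quantity \eqref{eq:excess} is at most
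\[
\frac{q^2\,r/k}{F(r/k)}\,\|\Sg_2\G_2\mb N\mb\Gamma^\dagger\|_\F^2 .
\]
Rotational invariance and Lemma \ref{lem:gauss} give $\mathbb{E}[\mb\Gamma^\dagger\mb\Gamma^{\dagger\top}]=\frac{k}{(2r+1)(2r-k)}\I\preceq\frac{k}{2r^2}\I$. Also $\mathbb{E}\|\Sg_2\G_2\|_\F^2=3r\,e_k(\A)$. The last factor therefore has expectation at most $3k\,e_k(\A)/(2r)$.
\end{proof}

\begin{remark}
Take $r=k+1$ in part (b) and apply Markov's inequality. Then $O(k^{3/2}\log(2k/\eta))$ matrix-vector products give squared error at most $(1+\eta)e_k(\A)$ with probability $2/3$. A single additional unit of rank already makes the dependence on $1/\eta$ logarithmic.
\end{remark}

\subsection{Deflation with a window of power iterates}

Algorithm \ref{alg1} spends many products on each column that it returns. When products are counted one by one, the additional columns can be obtained almost for free. Algorithm \ref{alg2} runs the power method on the current residual and keeps the last $d$ iterates. Keeping only the last iterate would give \texttt{randQB\_EI} with block size one. The random number $\zeta_i$ makes occasional stages longer, which is what allows the algorithm to work without knowing $k$.

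\begin{algorithm}[htbp]
\caption{Deflation with a window of power iterates}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $\A$, tolerance $\varepsilon$, window $d\ge2$, slack $\eta\in[0,1]$ (with $1/0=\infty$), constant $H\ge64$.
\STATE $\Q=[~]$. Throughout, $\R=(\I-\Q\Q^\top)\A$ is applied implicitly.
\FOR{$i=1,2,3,\dots$}
\STATE Draw $\zeta_i$ uniformly from $(0,1)$ and set $M_i=\max\{1,\min\{1/\eta,n/i\}\}$.
\STATE Let $P_i$ be the least integer $P\ge2$ with $16d^{3-2P}\le\zeta_i^2/(H^4M_i)$.
\STATE Draw a standard Gaussian vector $g\in\mathbb{R}^n$.
\STATE Append to $\Q$ an orthonormal basis of $\mathrm{span}\{(\R\R^\top)^{P_i+a}\R g:0\le a<d\}$.
\STATE {\bf if} $\|\A\|_\F^2-\|\Q^\top\A\|_\F^2\le\varepsilon^2$ {\bf then return} $\Q\Q^\top\A$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Stage $i$ uses $2P_i+2d$ products, including those needed to update $\Q^\top\A$. The next lemma shows that one stage does the work of one exact singular vector, even if no singular vector has converged.

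\begin{lemma}\label{lem:stage}
Let $\R\in\mathbb{R}^{m\times n}$, $1\le j\le n$, $d\ge2$, $P\ge2$ and $\gamma=16d^{3-2P}$. Write $g=g_1+g_2$, where $g_1\ne0$ is the projection of $g$ onto the leading $j$ right singular vectors of $\R$. Let $\cK=\mathrm{span}\{(\R\R^\top)^{P+a}\R g:0\le a<d\}$ and $\R'=(\I-\Pj_\cK)\R$. Then
\[
e_{j-1}(\R')\le e_j(\R)+\gamma\,\|\R g_2\|^2/\|g_1\|^2 .
\]
If $\gamma\|g_2\|^2\le\|g_1\|^2$, then $e_{j-1}(\R')\le e_j(\R)$.
\end{lemma}

\begin{proof}
Take $\R=\Sg$ diagonal, and split matrices and vectors after coordinate $j$. We may assume $\sigma_j>0$, since otherwise $e_{j-1}(\R')=0$. If a subspace $\mathcal T\supset\cK$ has dimension at most $\dim\cK+j-1$, then $e_{j-1}(\R')\le\|(\I-\Pj_{\mathcal T})\Sg\|_\F^2$.

Let $\cK_2$ be the projection of $\cK$ onto the trailing coordinates. Let $\theta_i$ be its Ritz values and $E=\sum_i\theta_i$. The space $\mathcal S=\mathbb{R}^j\oplus\cK_2$ contains $\cK$, and $\|(\I-\Pj_{\mathcal S})\Sg\|_\F^2=e_j(\R)-E$. If $\dim\cK>\dim\cK_2$, we take $\mathcal T=\mathcal S$ and both claims follow.

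Otherwise the projection $\cK\to\cK_2$ is bijective. For every nonzero $x\in\mathbb{R}^j$ there is then $w\in\cK_2$ with $w^\top z_2=x^\top z_1$ for all $z=(z_1,z_2)\in\cK$. Let $\mathcal T$ be the orthogonal complement of $(x,-w)$ in $\mathcal S$. This gives
\begin{equation}\label{eq:loss}
e_{j-1}(\R')-e_j(\R)\le\frac{\|\Sg_1x\|^2+\theta_1\|w\|^2}{\|x\|^2+\|w\|^2}-E .
\end{equation}
If $\sigma_j^2\le E$, the $j$th coordinate vector makes the right side nonpositive. So assume $\sigma_j^2>E$.

We first note that $\dim\cK_2=d$. Otherwise $\cK_2$ is invariant under $\Sg_2^2$. The characteristic polynomial of the restriction then has degree less than $d$ and roots at most $E$. It yields $z\in\cK$ with $z_2=0$ and $z_1\ne0$, contrary to bijectivity. In particular $\theta_d>0$, as $\cK_2$ lies in the range of $\Sg_2$.

Put $\pi(s)=\prod_{i<d}(s-\theta_i)$, $v=\Sg_2g_2$, and $z=\pi(\Sg^2)\Sg^{2P+1}g\in\cK$. When a polynomial of degree less than $d$ is applied to the generator of a $d$-dimensional Krylov space, the matrix may be replaced by its compression to that space. Hence $z_2$ is a Ritz vector of $\cK_2$ for $\theta_d$, and Lemma \ref{lem:moment} gives $\|z_2\|^2\le\theta_d^{2P}\|\pi(\Sg_2^2)v\|^2$.

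Multiplication by $\Sg_2^{2P}$ maps $\mathrm{span}\{\Sg_2^{2a}v:0\le a<d\}$ onto $\cK_2$ without decreasing Rayleigh quotients. The Ritz values of this span therefore lie in $[0,\theta_1]$, where $|\pi|\le E^{d-1}$. Using the compression again, and Lemma \ref{lem:moment} for the second inequality, we obtain
\begin{equation}\label{eq:z2}
\|z_2\|^2\le\theta_d^{2P}E^{2d-2}\|v\|^2,\qquad \|v\|^2\le E\|g_2\|^2 .
\end{equation}

Let $\Delta=E-\theta_1$. For $i\ge2$ we have $\theta_i\le E/2$, and $1-s\ge4^{-s}$ on $[0,1/2]$. Thus $\pi(E)\ge\Delta E^{d-2}/4$. Choose $x=\Sg_1^{-2}z_1$. Since $\pi$ is increasing on $[E,\infty)$,
\[
h:=\|\Sg_1x\|^2=x^\top z_1=\|\pi(\Sg_1^2)\Sg_1^{2P}g_1\|^2\ge\tfrac1{16}\Delta^2E^{2d-4+2P}\|g_1\|^2 .
\]
From $w^\top z_2=h$ we get $\|w\|\ge h/\|z_2\|$. The right side of \eqref{eq:loss} is therefore at most
\[
\frac{\|z_2\|^2}{h}-\Delta\le16\Big(\frac{\theta_d}{E}\Big)^{2P}\frac{E^2}{\Delta^2}\frac{\|v\|^2}{\|g_1\|^2}-\Delta\le\frac\Delta E\Big(\gamma\frac{\|v\|^2}{\|g_1\|^2}-E\Big).
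\]
In the last step we used $\theta_d\le\Delta$ for three factors and $\theta_d\le E/d$ for the others. The first claim follows from $\Delta\le E$, and the second from \eqref{eq:z2}.
\end{proof}

\begin{theorem}\label{thm:alg2}
For every $\xi\in(0,1)$ there are constants $H$ and $C_\xi$ with the following property. Suppose $(1+\eta)e_k(\A)\le\varepsilon^2$, and let $M=\min\{1/\eta,n/k\}$. With probability at least $1-\xi$, Algorithm \ref{alg2} returns a feasible matrix of rank at most $(1+\xi)dk$ after at most
\[
(1+\xi)\,k\Big(\frac{\log M}{\log d}+2d+C_\xi\Big)
\]
matrix-vector products.
\end{theorem}

\begin{proof}
For the analysis, ignore the stopping test and keep a counter $j$, initially $k$. In the notation of Lemma \ref{lem:stage}, call stage $i$ \emph{good} if
\[
\|g_1\|^2\ge j/H,\qquad\|g_2\|^2\le Hn,\qquad\|\R g_2\|^2\le He_j(\R),\qquad\zeta_i^2\le jH/k .
\]
Decrease $j$ by one after each good stage. The other stages do not increase $e_j(\R)$.

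In a good stage, $\gamma\le j/(H^3kM_i)$. Let $i\le2k$. If $M_i\ge n/i$, then $\gamma\|g_2\|^2\le2j/H^2\le\|g_1\|^2$, so $e_{j-1}(\R')\le e_j(\R)$. Otherwise $M_i\ge1/\eta$, and Lemma \ref{lem:stage} gives $e_{j-1}(\R')\le(1+\frac\eta{2k})e_j(\R)$. So if the counter reaches zero within $2k$ stages, then $\|\R\|_\F^2\le e^{\eta/2}e_k(\A)\le\varepsilon^2$, and the algorithm has stopped.

The Chernoff bound gives $\mathbb{P}(\|g_1\|^2<j/H)\le(e/H)^{j/2}$. Together with Markov's inequality, this shows that a stage is good with conditional probability at least $(1-4H^{-1/2})\min\{1,\sqrt{jH/k}\}$. The expected number of stages until $j=0$ is thus at most
\[
(1+8H^{-1/2})\sum_{j\le k}\Big(1+\sqrt{\frac{k}{jH}}\Big)\le k(1+12H^{-1/2}).
\]
The number of stages is at least $k$, so it exceeds $(1+\xi)k$ with probability at most $12/(\xi\sqrt H)$.

It remains to count products. We have $2P_i\le5+\log(16H^4M_i/\zeta_i^2)/\log d$ and $M_i\le M\max\{1,k/i\}$. Moreover $\sum_{i\le k}\log(k/i)\le k$, and $\sum_{i\le2k}\log(1/\zeta_i)\le Hk$ except with probability $2/H$. Sum $2P_i+2d$ over $i\le(1+\xi)k$, and choose $H$ so that the two failure probabilities add up to at most $\xi$.
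\end{proof}

\section{Lower bounds for all algorithms}\label{sec4}

We use random square inputs, padded with zeros when necessary. It suffices to bound the average success probability of deterministic algorithms. Averaging then gives, for each randomized algorithm, a fixed input on which the same bound holds.

Random singular vectors make adaptively chosen directions no better than random ones. This idea underlies the reductions to block Krylov methods in \cite{Chewi,BN}. We use the following elementary form, in which the singular vectors are sampled only when they are needed.

\begin{lemma}\label{lem:lazy}
Let $\A=\mb O_1\A_0\mb O_2^\top$, where $\mb O_1,\mb O_2,\A_0\in\mathbb{R}^{n\times n}$ are independent and $\mb O_1,\mb O_2$ are Haar orthogonal. The run of a deterministic algorithm that queries at most $n$ columns in total can be generated as follows. Maintain subspaces $\cL,\cR\subset\mathbb{R}^n$, initially zero. To answer a query $\A\X$ with $l$ columns:
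\begin{enumerate}
\item[(i)] add $l$ new independent standard Gaussian vectors to $\cR$, and reveal $\mb O_2$ on the enlarged space, which contains the columns of $\mb O_2^\top\X$;
\item[(ii)] add the columns of $\A_0\mb O_2^\top\X$ to $\cL$, and reveal $\mb O_1$ on the enlarged space.
\end{enumerate}
Queries to $\A^\top$ are treated symmetrically. Call everything added or revealed the history. It determines all answers, and it involves $\A_0$ only through the products in (ii). Given the history and $\A_0$, the matrices $\mb O_1,\mb O_2$ are independent and uniform among the orthogonal matrices with the revealed restrictions.
\end{lemma}

\begin{proof}
We use induction. Revealing a Haar isometry on a given subspace of its domain or its range leaves a Haar isometry between the orthogonal complements. This proves the last assertion after each step. For (i), choose $l$ orthonormal vectors orthogonal to $\mb O_2\cR$ that, together with $\mb O_2\cR$, span a space containing the columns of $\X$. Their images under $\mb O_2^\top$ form a uniform orthonormal frame in $\cR^\perp$. Such a frame is obtained by orthonormalizing $l$ new Gaussian vectors against $\cR$.
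\end{proof}

\subsection{A given number of passes}

The hard input has $k$ equal leading singular values. The others lie at the extrema of $T_q$, with the weights that Hoel and Levine \cite{HL} found to be optimal for polynomial extrapolation.

\begin{theorem}\label{thm:lower}
Let $t=q+1\ge2$, $r\ge k$, $\lambda>1$, $u>0$ and $w=tl+r$. Suppose $n-k>9tw$, and put
\[
X_-=\Big(\frac{\sqrt{n-k}-3\sqrt{tw}}{\sqrt{l+w/\lambda}+u}\Big)^2 .
\]
Assume that
\begin{equation}\label{eq:lowcond}
r-k<k\,\frac{(\lambda-1)X_-}{X_-+F(\lambda)},\qquad F(\lambda)=T_q(\sqrt\lambda)^2 .
\end{equation}
Then every algorithm with $t$ passes of width $l$ has an input with $k(\A,\varepsilon)=k$ on which it returns a feasible matrix of rank at most $r$ with probability at most $te^{-w/2}+e^{-u^2/2}$. For the power scheme the same holds with $F(\lambda)=\lambda^q$.
\end{theorem}

\begin{proof}
\emph{Step 1: the input.} Put $s=\sqrt\lambda$, $T=T_q(s)$ and $\sqrt\nu=\sqrt{n-k}-3\sqrt{tw}$. Let $\ell_0,\dots,\ell_q$ be the Lagrange polynomials for the nodes $x_j=\cos(j\pi/q)$, and let $a_j=|\ell_j(s)|$. We have $T_q(x_j)=(-1)^j$, and $\ell_j(s)$ has the same sign, so $\sum_ja_j=T$. By Minkowski's inequality,
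\[
\sum_{j=0}^q\big(\sqrt{\nu a_j/T}+2\sqrt w\big)^2\le(\sqrt\nu+2\sqrt{tw})^2\le n-k-t .
\]
We can therefore choose integers $n_j\ge(\sqrt{\nu a_j/T}+2\sqrt w)^2$ with sum $n-k$. Let $\A_0$ be diagonal, with $k$ entries $s$ followed by $n_j$ entries $x_j$ for each $j$. Let $\A$ be as in Lemma \ref{lem:lazy} and $\varepsilon^2=e_k(\A_0)$. Then $k(\A,\varepsilon)=k$.

\emph{Step 2: the location of the output.} Suppose that the output $\B$ has rank at most $r$ and the last pass was with $\A^\top$. Apply step (i) of Lemma \ref{lem:lazy} once more, with $r$ columns, so that $\mb O_1\cL$ contains the column space of $\B$. If the last pass was with $\A$, use the row space and $\cR$ instead; the rest of the proof is the same.

The Gaussian vectors $g_1,\dots,g_w$ used so far form a standard Gaussian matrix $\G\in\mathbb{R}^{n\times w}$. Each pass multiplies by $\A_0$ once, and the answer to the last pass was not added to $\cL$. Hence every $z\in\cL$ has the form
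\[
z=\sum_{c=1}^wp_c(\A_0)g_c,\qquad\deg p_c\le q-\delta_c,
\]
where $\delta_c=0$ for $c\le l$ and $\delta_c=1$ for $c>l$.

\emph{Step 3: extrapolation.} Let $\G^{(j)}$ and $z^{(j)}$ consist of the rows belonging to $x_j$. With $p=(p_c)_{c\le w}$ we have $z^{(j)}=\G^{(j)}p(x_j)$. By Lemma \ref{lem:gauss}, except with probability $te^{-w/2}$, we have $\sigma_{\min}(\G^{(j)})^2\ge\nu a_j/T$ for all $j$. Interpolating $x^{\delta_c}p_c(x)$ gives $s^{\delta_c}|p_c(s)|\le\sum_ja_j|p_c(x_j)|$. The inequalities of Minkowski and Cauchy--Schwarz now yield
\[
\Big(\sum_c\lambda^{\delta_c}p_c(s)^2\Big)^{1/2}\le\sum_ja_j\|p(x_j)\|\le\sum_j\sqrt{\frac{a_jT}\nu}\,\|z^{(j)}\|\le\frac T{\sqrt\nu}\Big(\sum_{i>k}z_i^2\Big)^{1/2}.
\]
For $i\le k$ we have $z_i=\sum_cG_{ic}p_c(s)$, and so
\begin{equation}\label{eq:lev}
z_i^2\le y_i(\|z\|^2-z_i^2),\qquad y_i=\frac{F(\lambda)}\nu\sum_c\lambda^{-\delta_c}G_{ic}^2 .
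\end{equation}
This holds for all $z\in\cL$, so $(\Pj_\cL)_{ii}\le y_i/(1+y_i)$. Let $\bar y$ be the mean of $y_1,\dots,y_k$. The function $(\nu\bar y/F(\lambda))^{1/2}$ of $\G$ is $1$-Lipschitz and has expectation at most $\sqrt{l+w/\lambda}$. Thus $\bar y\le F(\lambda)/X_-$ except with probability $e^{-u^2/2}$.

\emph{Step 4: the error.} Let $\mathcal Z\subset\cL$ be the column space of $\mb O_1^\top\B$. If $\B$ is feasible, then $\|\Pj_{\mathcal Z}\A_0\|_\F^2\ge\|\A_0\|_\F^2-\varepsilon^2=k\lambda$. On the other hand, $|x_j|\le1$ and Jensen's inequality give
\[
\|\Pj_{\mathcal Z}\A_0\|_\F^2\le r+(\lambda-1)\sum_{i\le k}(\Pj_\cL)_{ii}\le r+k(\lambda-1)-\frac{k(\lambda-1)}{1+\bar y}.
\]
By \eqref{eq:lowcond} this is less than $k\lambda$, so $\B$ is not feasible.

For the power scheme take $\A=\mathrm{diag}(s\I_k,\I_{n-k})$, and let $\cL$ be the range of $\A^q\G$ with $\G\in\mathbb{R}^{n\times l}$. The last $n-k$ rows of $\G$ have smallest singular value at least $\sqrt\nu$ except with probability $e^{-w/2}$. Then \eqref{eq:lev} holds directly with $F(\lambda)=\lambda^q$, and the remaining steps are unchanged.
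\end{proof}

\subsection{The total number of products}

An algorithm that uses one vector at a time can build polynomials of high degree, so a bound on the degree is no longer enough. We must show that the $k$ leading directions are paid for separately. Like Simchowitz, El Alaoui and Recht \cite{SER}, we plant them in a random matrix and measure progress by a determinant. Lemma \ref{lem:lazy} lets us bound its growth directly, with the exact exponent and for every $k$.

\begin{theorem}\label{thm:lower2}
Fix $\xi\in(0,1)$. Let $r\ge k$ and $\eta\in[0,1]$, and put $M=\min\{1/\eta,n/k\}$ and $D=\min\{r/k,\log M\}$. Every algorithm that uses at most
\[
N=\Big\lfloor\frac{(1-\xi)\,k\log M}{\log(5000D/\xi)}\Big\rfloor
\]
matrix-vector products has an input with $(1+\eta)e_k(\A)\le\varepsilon^2$ on which it returns a feasible matrix of rank at most $r$ with probability $o(1)$. Here $o(1)$ refers to $M\to\infty$ and is uniform in the other parameters.
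\end{theorem}

\begin{proof}
\emph{Step 1: the input.} Put $n_0=\lfloor kM\rfloor-k$ and $\lambda=44D/\xi$. Let $\W\in\mathbb{R}^{n_0\times n_0}$ be uniform on the sphere $\|\W\|_\F^2=n_0$. Apply Lemma \ref{lem:lazy} to $\A_0=\mathrm{diag}(\sqrt\lambda\,\I_k,\W)$, and set $\varepsilon^2=(1+\eta)n_0\le n_0+k$. Then $e_k(\A)\le n_0$, and both $\|\A\|_\F$ and $\varepsilon$ are deterministic. Since $\W$ is a normalized Gaussian matrix, $\|\W\|\le3$ with probability $1-o(1)$. We may assume that exactly $N$ products are used. Note that $N\to\infty$, that $N\le k\log M=o(n_0)$, and that $\cL$ and $\cR$ have dimension at most $N$.

\emph{Step 2: the determinant.} We maintain representations
\[
\cR=\mathrm{range}\begin{bmatrix}\mb C_R\\ \X\end{bmatrix},\qquad
\cL=\mathrm{range}\begin{bmatrix}\mb C_L\\ \Y\end{bmatrix},
\]
in which $\mb C_R,\mb C_L$ have $k$ rows and $\X,\Y$ have orthonormal columns. Put $\kappa=k/n_0$ and
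\[
\mb S=\kappa\I_k+\mb C_R\mb C_R^\top+\mb C_L\mb C_L^\top .
\]
Appending a column $c$ to $\mb C_R$ or $\mb C_L$ multiplies $\det\mb S$ by $1+c^\top\mb S^{-1}c$. We will use $\mb C_R^\top\mb S^{-1}\mb C_R\preceq\I$ and the same bound for $\mb C_L$. Consider a product with $\A$; products with $\A^\top$ are symmetric.

Step (i) of Lemma \ref{lem:lazy} adds a Gaussian vector $(g,h)\in\mathbb{R}^k\times\mathbb{R}^{n_0}$ to $\cR$. The new column of $\mb C_R$ is
\[
c=\frac{g-\mb C_R\X^\top h}{\|(\I-\X\X^\top)h\|}.
\]
Except with probability $e^{-\Omega(n_0)}$, we have $\|\X^\top h\|^2\le n_0/2\le\|(\I-\X\X^\top)h\|^2$. The determinant then grows by a factor at most $3+4\|g\|^2/k$. With probability $1-o(1)$, the $N$ values of $\|g\|^2$ have sum at most $2Nk$. By the arithmetic-geometric mean inequality, all steps of this kind together contribute a factor at most $11^N$.

Step (ii) adds $\A_0v$ to $\cL$, where $v\in\cR$. If $v$ is in the span of the earlier vectors multiplied by $\A_0$, nothing changes. Otherwise we subtract a vector in that span and rescale, so that $v=(\mb C_Ry,\X y)$, where $x=\X y$ is a unit vector orthogonal to the trailing parts of those earlier vectors. The new column of $\mb C_L$ is
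\[
c=\frac{\sqrt\lambda\,\mb C_Ry-\mb C_L\Y^\top\W x}{\beta},\qquad\beta=\|(\I-\Y\Y^\top)\W x\| .
\]

We claim that $\beta\ge1/2$ in all steps, with probability $1-o(1)$. The history fixes $\W$ on the trailing parts of the earlier queries to $\A_0$, and it fixes $\W^\top$ on the trailing parts of the earlier queries to $\A_0^\top$. The latter lie in the range of $\Y$. Let $\W^\circ$ be the block of $\W$ between the two orthogonal complements. Given the history, $\W^\circ$ is uniform on a sphere in a space of dimension at most $n_0^2$. The number $\beta$ is the norm of its projection onto a known subspace of dimension at least $n_0-N$. Chi-square tail bounds give
\[
\beta^2\ge\|\W^\circ\|_\F^2\,\frac{n_0-N}{2n_0^2}
\]
except with probability $e^{-\Omega(n_0)}$. If $\|\W\|\le3$, then $\|\W^\circ\|_\F^2\ge n_0-9N$. A union bound proves the claim.

Each step of the second kind thus multiplies the determinant by at most $1+8(\lambda+9)\le10\lambda$. With probability $1-o(1)$, the final matrix $\mb S$ satisfies
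\begin{equation}\label{eq:det}
\log\det(\mb S/\kappa)\le N\log(110\lambda)\le(1-\xi)k\log M .
\end{equation}

\emph{Step 3: the error.} Split $\A=\A_\parallel+\A_\perp$ and the output $\B=\B_\parallel+\B_\perp$ by projecting their columns onto $\mb O_1\cL$ and its complement. Condition on the history, $\A_0$ and $\mb O_2$. Then $\B$ is fixed, and $\mb O_1$ is a Haar isometry on $\cL^\perp$. If $\B_\perp\neq0$ and $\|\W\|\le3$, it follows that
\[
\mathbb{E}\,\frac{\tr(\A_\perp^\top\B_\perp)^2}{\|\B_\perp\|_\F^2}\le\frac{\|\A_0\|^2}{n_0-N}=\frac{\lambda}{n_0-N}=o(1).
\]
Hence $\|\A_\perp-\B_\perp\|_\F^2\ge\|\A_\perp\|_\F^2-1$ with probability $1-o(1)$.

If $\B$ has rank at most $r$, then $\|\A_\parallel-\B_\parallel\|_\F^2\ge\|\A_\parallel\|_\F^2-\|\Pj_{\mathcal Z}\A_0\|_\F^2$ for some $\mathcal Z\subset\cL$ of dimension at most $\min\{r,N\}\le kD$. The leading $k\times k$ block of $\Pj_\cL$ is $\I-(\I+\mb C_L\mb C_L^\top)^{-1}$. Therefore
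\[
\|\A-\B\|_\F^2\ge n_0+\lambda\tr(\I+\mb C_L\mb C_L^\top)^{-1}-9kD-1 .
\]
If $\B$ is feasible, the trace is at most $11kD/\lambda=\xi k/4$. At least $(1-\xi/2)k$ eigenvalues of $\mb C_L\mb C_L^\top$ then exceed one. Since $1/\kappa\ge M-2$, this gives $\log\det(\mb S/\kappa)\ge(1-\xi/2)k\log(M-2)$. For large $M$ this contradicts \eqref{eq:det}.
\end{proof}

\section{Optimal rank and optimal cost}\label{sec5}

We now combine the bounds. The constant in \eqref{eq:main1} arises as $c_q=\sup_{v>0}v/(1+v^q)$. It satisfies $1/2\le c_q\le1$ and tends to one as $q\to\infty$.

\begin{theorem}[Optimal rank]\label{thm:rank}
Fix $\xi\in(0,1)$ and one of the two schemes, and let $\rho=\rho(n/l)$ be given by \eqref{eq:rho}. Let $k,l,n$ and $t=q+1\ge2$ vary so that
\[
n/l\to\infty,\qquad\log t=o(\log(n/l)),\qquad k(1+\rho)=o(l).
\]
\begin{enumerate}
\item[(a)] Uniformly over inputs with $k(\A,\varepsilon)\le k$, the scheme returns a feasible matrix of rank at most $k+\lceil(1+\xi)c_q\rho k\rceil$ with probability $1-o(1)$.
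\item[(b)] On some input with $k(\A,\varepsilon)=k$, the scheme returns a feasible matrix of rank at most $k+(1-\xi)c_q\rho k$ with probability $o(1)$.
\item[(c)] With the value of $\rho$ for the Krylov scheme, statement (b) holds for every algorithm with $t$ passes of width $l$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $u=l^{1/4}$ in Theorems \ref{thm:upper}(a) and \ref{thm:lower}. Since $l\to\infty$, their exceptional probabilities tend to zero. The ranks in question are $o(l)$ and $t^2l=o(n)$. Hence $X_+\sim n/l$ and $X_-\sim n/(l+w/\lambda)$, with $w\le(t+1)l$. It suffices to show that $\Phi(X_+)\le(1+o(1))c_q\rho$, and that for a suitable $\lambda$,
\begin{equation}\label{eq:goal}
\frac{(\lambda-1)X_-}{X_-+F(\lambda)}\ge(1-\xi/2-o(1))\,c_q\rho .
\end{equation}
By passing to subsequences, we may assume that $q$ is constant or tends to infinity.

Let $q$ be constant. Then $\rho\to\infty$, and $F(\lambda)$ is asymptotic to a multiple of $\lambda^q$. So $F(v\rho)\sim v^qn/l$, uniformly over $v\rho\ge\sqrt\rho$. For such $\lambda=v\rho$, the second term in \eqref{eq:Phi} is $(1+o(1))\rho v/(1+v^q)$. For $\lambda<\sqrt\rho$, the first term is $o(\rho)$. This bounds $\Phi(X_+)$. For \eqref{eq:goal}, fix $v$ with $v/(1+v^q)\ge(1-\xi/2)c_q$ and take $\lambda=v\rho$, so that $X_-\sim n/l$.

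Let $q\to\infty$. Write $\rho(X)=\sinh^2a$ with $a=q^{-1}\arccosh\sqrt X$, or $\rho(X)=e^a-1$ with $a=q^{-1}\log X$. Multiplying $X=n/l$ by a factor between $q^{-3}$ and $q^3$ changes $a$ by $O(q^{-1}\log q)=o(\min\{1,a\})$. It therefore changes $\rho(X)$ by a factor $1+o(1)$. Lemma \ref{lem:Phi} now gives $\Phi(X_+)\le(1+o(1))\rho$. For \eqref{eq:goal}, choose $\lambda$ with $F(\lambda)=n/(lq^2)$. Then $\lambda-1\sim\rho$ and $F(\lambda)/X_-=O(1/q)$.
\end{proof}

\begin{remark}
One power iteration corresponds to $t=4$. The worst excess rank of the power scheme is then about $0.529\,k(n/l)^{1/3}$, and the optimum is about $0.210\,k(n/l)^{1/3}$. For any fixed $t$, the ratio of the two tends to $4^{1-1/q}$. When $t$ is much larger than $\log(n/l)$, the relative excess is $\log(n/l)/t$ for the power scheme, while the optimum is $(\log(n/l)/(2t))^2$.
\end{remark}

The next result requires no asymptotic assumption.

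\begin{theorem}[Optimal width]\label{thm:width}
Let $t\ge2$. Let $l_*$ be the least $l$ for which some algorithm with $t$ passes of width $l$ returns a feasible matrix of rank at most $l$, with probability at least $2/3$, whenever $k(\A,\varepsilon)\le k$. There are absolute constants $c,C>0$ such that
\[
c\,k^{1-1/t}n^{1/t}\le l_*\le C\,k^{1-1/t}n^{1/t}.
\]
The power scheme attains the upper bound.
\end{theorem}

\begin{proof}
Put $K=(n/k)^{1/t}$, so that $n/(kK)=K^q$, and take $u=2$.

For the upper bound let $l=\lceil300kK\rceil$. If $l\ge n$, width $n$ already recovers $\A$. Otherwise take $r=\lfloor l/2\rfloor$. Then $X_+\le36n/l\le K^q$. Lemma \ref{lem:Phi} gives $k+k\Phi(X_+)\le k(1+q^2K^q)^{1/q}\le3kK\le r$, and Theorem \ref{thm:upper}(a) applies.

For the lower bound, $l_*\ge k$ is clear, so assume $cK\ge1$. Take $l=r=\lfloor ckK\rfloor$ and $\lambda=3l/k$. Then $n/l\ge K^q/c\ge c^{-t}$. For small $c$ this implies $n-k>9tw$ and $X_-\ge c'K^q/(ct)$, with $c'>0$ absolute. Also $T_q(\sqrt\lambda)^2\le(4\lambda)^q\le(12cK)^q$, which is at most $X_-$ for small $c$. The right side of \eqref{eq:lowcond} is then at least $(3l-k)/2>r-k$. By Theorem \ref{thm:lower}, the success probability is at most $te^{-(t+1)/2}+e^{-2}<2/3$. Hence $l_*>l$.
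\end{proof}

\begin{theorem}[Optimal number of products]\label{thm:cost}
Let $3k\le r\le\infty$ and $\eta\in[0,1]$. Let $N_*$ be the least number of matrix-vector products with which some algorithm returns a feasible matrix of rank at most $r$, with probability at least $2/3$, whenever $(1+\eta)e_k(\A)\le\varepsilon^2$. Put $M=\min\{1/\eta,n/k\}$ and $D=\min\{r/k,\log M\}$. As $M\to\infty$,
\[
N_*=\Theta\Big(\frac{k\log M}{\log D}\Big),\qquad\text{and}\qquad N_*\sim\frac{k\log M}{\log D}\quad\text{if }r/k\to\infty .
\]
In particular, with $\eta=0$ and no restriction on the output rank, $N_*\sim k\log(n/k)/\log\log(n/k)$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:lower2}. For the upper bounds, apply Theorem \ref{thm:alg2} with $\xi\le1/3$ and
\[
d=\Big\lfloor\min\Big\{\frac{2r}{3k},\ \frac{\log M}{(\log\log M)^2}\Big\}\Big\rfloor ,
\]
and abort the run if it exceeds the number of products stated there. For large $M$ we have $d\ge2$, the rank is at most $r$, and $2d+C_\xi=o(\log M/\log d)$. Moreover $\log d=\Theta(\log D)$, and $\log d\sim\log D$ if $D\to\infty$. Finally let $\xi\to0$.
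\end{proof}

\section{Concluding Remark}\label{sec6}

We have determined the optimal rank for a given number of passes and the optimal number of matrix-vector products for the fixed-precision problem, with their leading constants in the stated regimes. Both optimal methods keep intermediate iterates that power iteration discards. The lower bounds also limit what a better test matrix can achieve. It can make a product cheaper, as in \cite{JFX}, but it cannot improve on \eqref{eq:main1} or \eqref{eq:main2}.

Several questions remain open. We do not know the leading constant in Theorem \ref{thm:width}, where rank and width are comparable, or in Theorem \ref{thm:cost} when $r/k$ is bounded. For $r/k\to1$, the lower bound of Theorem \ref{thm:lower2} does not match the upper bound that follows from Theorem \ref{thm:upper}. Our upper bounds assume Gaussian test vectors and exact arithmetic, and we have not tested Algorithm \ref{alg2} numerically. Extending these bounds to sparse test matrices and to floating-point arithmetic would bring them closer to practice.

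\begin{thebibliography}{99}
\bibitem{BCW} A. Bakshi, K. L. Clarkson, D. P. Woodruff: Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. In: Proc. STOC (2022).
\bibitem{BN} A. Bakshi, S. Narayanan: Krylov methods are (nearly) optimal for low-rank approximation. In: Proc. FOCS (2023).
\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan: Query lower bounds for log-concave sampling. In: Proc. FOCS (2023).
\bibitem{DS} K. R. Davidson, S. J. Szarek: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317--366 (2001).
\bibitem{EW} E. N. Epperly, R. J. Webber: Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096 (2026).
\bibitem{FY} X. Feng, W. Yu: A fast adaptive randomized PCA algorithm. In: Proc. IJCAI (2023).
\bibitem{HMT} N. Halko, P.-G. Martinsson, J. A. Tropp: Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Rev. 53, 217--288 (2011).
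\bibitem{Hallman} E. Hallman: A block bidiagonalization method for fixed-accuracy low-rank matrix approximation. SIAM J. Matrix Anal. Appl. 43 (2022).
\bibitem{HL} P. G. Hoel, A. Levine: Optimal spacing and weighting in polynomial prediction. Ann. Math. Statist. 35, 1553--1560 (1964).
\bibitem{JFX} D. Jiang, B. Fu, W. Xu: Accelerating randomized algorithms for low-rank matrix approximation. arXiv:2506.03859 (2025).
\bibitem{KW} P. Kacham, D. P. Woodruff: Lower bounds on adaptive sensing for matrix recovery. In: Proc. NeurIPS (2023).
\bibitem{MV} P.-G. Martinsson, S. Voronin: A randomized blocked algorithm for efficiently computing rank-revealing factorizations of matrices. SIAM J. Sci. Comput. 38 (2016).
\bibitem{MM} C. Musco, C. Musco: Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In: Proc. NIPS (2015).
\bibitem{SER} M. Simchowitz, A. El Alaoui, B. Recht: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: Proc. STOC (2018).
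\bibitem{TW} J. A. Tropp, R. J. Webber: Randomized algorithms for low-rank matrix approximation: design, analysis, and applications. arXiv:2306.12418 (2023).
\bibitem{YGL} W. Yu, Y. Gu, Y. Li: Efficient randomized algorithms for the fixed-precision low-rank matrix approximation. SIAM J. Matrix Anal. Appl. 39, 1339--1359 (2018).
\bibitem{Zhang} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin: Matrix-vector complexity of low-rank approximation. arXiv:2609.35840 (2026).
\end{thebibliography}

\end{document}
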